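# Near-Optimal Bandit Learning with Dropout Perturbations Via a Discrete Hazard Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing the data and then acting greedily is one of the simplest ways to explore. In adversarial bandits, the known guarantees for this method require noise with a density whose hazard rate can be controlled. Li and Tewari asked what happens with discrete noise, such as Bernoulli, random-walk and dropout perturbations. We answer this question in all three cases. Our main algorithm discards each importance-weighted loss with probability one half and follows the leader. It has no learning rate and no forced exploration. With $K$ arms and $T$ rounds, its regret is $O(\sqrt{KT}\log K)$ against any adversary and $O(\sum_i \log^2(KT)/\Delta_i)$ on stochastic instances with a unique best arm and gaps $\Delta_i$. The analysis extends to semi-bandits over arbitrary action sets. We also show that random-walk noise is near-optimal, that every fixed finitely supported noise has linear regret, and that dropout cannot avoid the squared logarithm.

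## 1 Introduction

A learner who sees only the losses of its own actions must sometimes try actions that look bad. *Follow the perturbed leader* (FTPL) [Han57, KV05] does so by adding noise to its loss estimates and solving the resulting offline problem. It needs only an optimization oracle, which makes it attractive when there are many actions.

Which noise works? Abernethy, Lee and Tewari [ALT15] obtained regret $O(\sqrt{KT\log K})$ for several distributions with bounded hazard rate. Li and Tewari [LT18] treated densities with unbounded hazard rate, including the Gaussian. They left discrete perturbations open, naming Bernoulli noise, the random-walk perturbation of [DLN13], and the dropout perturbation of [EKW14]. The last two are optimal under full information.

**"Dropout" perturbations.** Dropout keeps each past observation with probability one half, so the data determine the scale of the noise. Statisticians know it as the double-or-nothing bootstrap. There are two reasons to doubt it under bandit feedback. First, the perturbed losses have no density, and they are sums of terms whose sizes vary enormously and depend on the learner's past choices. Second, bootstrapping the observed rewards can have linear regret even on stochastic instances, which is usually repaired by adding artificial observations [OV15, KSV+19].

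**Our Setting.** We use the standard importance-weighted loss estimates, computed by geometric resampling [NB16]. We work with semi-bandits, where an action is a set of at most $m$ out of $d$ items. The $K$-armed bandit is the case $d=K$, $m=1$. The adversary may be adaptive.

**Our Contributions.** We show that dropout needs no repair when it is applied to *sums of importance-weighted losses*.

**Theorem 1.1 (informal statement).** *With $K$ arms and no tuning, following the dropout leader has regret $O(\sqrt{KT}\log K)$. The same algorithm has regret $\tilde O(\sqrt{KL^*}+K)$ when the best arm has total loss $L^*$, and polylogarithmic regret on stochastic instances with a unique best arm.*

The first bound is within a factor $O(\log K)$ of the minimax rate $\sqrt{KT}$ [ACFS02, ZS21].

**Our Approach.** We replace the hazard rate by a finite difference: the probability that an item is selected now, but would not be selected after its next loss estimate is added. A pairing argument shows that this is roughly a $1/\sqrt n$ fraction of the selection probability if the item already has $n$ estimates of comparable size. We then group the estimates into buckets by size. Each estimate is protected by the earlier members of its bucket, so a bucket with $N$ members costs about $\sqrt N$. Only logarithmically many buckets per item matter.

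**Summary of our contributions:**

- We give worst-case, small-loss and stochastic regret bounds for dropout under bandit feedback (Theorem 4.1 and Corollary 4.2).
- For arbitrary action sets, we obtain the small-loss bound $\tilde O(\sqrt{mdL^*}+md)$ together with polylogarithmic stochastic regret.
- We show that random-walk noise has regret $O(\sqrt{KT\log T})$, and $O(\sqrt{KT\log K})$ when combined with dropout (Theorem 4.4).
- We show that Bernoulli noise with a fixed bias fails for all learning rates, and that the $\log^2T$ rate of dropout is tight (Section 5).

**Related Work.** The closest algorithm is that of van Erven, Kotłowski and Warmuth [EKW14], whose analysis is for full information. The double-or-nothing bootstrap was proposed for stochastic bandits in [EK14], and bagging of importance-weighted data is a practical exploration heuristic [BAL21]. We know of no earlier adversarial bandit guarantee for these methods.

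Following a conjecture of Kim and Tewari [KT19], FTPL with continuous Fréchet-type noise was shown to attain $O(\sqrt{KT})$ adversarial regret and, for tail index two, logarithmic stochastic regret [HIT23, LHIO24]. Such simultaneous guarantees have been extended to $m$-sets [CLKH26] and matroids [CH26]. To our knowledge, ours is the first for FTPL on arbitrary action sets. For such sets, Neu and Bartók [NB16] obtain $\tilde O(m\sqrt{dT})$, which we match up to logarithms. The best FTPL small-loss bound we know is Neu's $\tilde O(m\sqrt{dL^*})$ [Neu15]. We improve its leading term by a factor $\sqrt m$, at the price of logarithms in $T$.

We do not improve on the best rates over all algorithms. The Fréchet results have fewer logarithms. So do regularization methods [WL18, ZS21, Ito21], which also depend better on $m$ but solve a convex program over the hull of the action set in every round.

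## 2 Preliminaries

**Notation.** The action set is a nonempty $\mathcal A\subseteq\{0,1\}^d$ whose members have at most $m\le d$ ones, with $d\ge2$. We identify actions with sets of items and write $e_i$ for the $i$th unit vector. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout,
$$\lambda=\ln(edT).$$

**Problem Statement.** In round $t$, the adversary chooses $\ell_t\in[0,1]^d$, possibly at random and depending on earlier rounds. Using fresh randomness, the learner picks $a_t\in\mathcal A$ and observes $\ell_{t,i}$ for $i\in a_t$. Let $a^*$ minimize $\mathbf E\sum_t\langle a,\ell_t\rangle$, and let $L^*$ be the minimum. The regret (often called pseudo-regret) is
$$R_T=\mathbf E\sum_{t=1}^T\langle a_t,\ell_t\rangle-L^*.$$
We write $\mathbf E_t$ for expectation given $\ell_t$ and all earlier rounds.

**Defining the "Dropout Leader".** For $S\in\mathbb R^d$, let $a(S)$ be the first minimizer of $\langle a,S\rangle$ in a fixed ordering of $\mathcal A$.

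**Definition 2.1.** Suppose each item has a finite list of nonnegative *entries*. The procedure Draw drops each entry independently with probability $1/2$, lets $S_i$ be the sum of the surviving entries of item $i$, and returns $a(S)$. Every call uses fresh coins and leaves the lists unchanged.

**Fact 2.2.** *If $x\ge0$ and $i\in a(S+xe_i)$, then $i\in a(S)$.*

Indeed, if $i\notin a(S)$, then raising $S_i$ preserves the value of $a(S)$ and lowers no other value. So $a(S)$ remains the first minimizer.

We also use two standard bounds for a geometric variable $G\in\{1,2,\dots\}$ with mean $1/p$:
$$\mathbf E(pG)^r\le r!\quad(r=1,2,\dots),\qquad \mathbf E\big(p(G-1)\big)^2\le2(1-p).\tag{1}$$

## 3 A Proxy for the Hazard Rate

In this section we fix the lists and an item $i$, define the quantity that replaces the hazard rate, and bound it. Proofs are in Appendix A.

### 3.1 Defining the Proxy

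For $x\ge0$, let
$$F(x)=\mathbf{Pr}[i\in a(S+xe_i)],\qquad p=F(0),\qquad \psi(x)=F(0)-F(x).$$
By Fact 2.2, $F$ is non-increasing. It is the probability that item $i$ remains selected after receiving additional loss $x$. Thus $\psi(x)/p$ is a hazard accumulated over an interval of length $x$, and it makes sense even though $F$ is a step function.

### 3.2 Bounding the Proxy

Let $h(u)=u\sqrt{2\ln(e/u)}$, with $h(0)=0$. This function increases on $[0,1]$. Considering $u\ge\delta$ and $u<\delta$ separately gives
$$h(u)\le(u+\delta)\sqrt{2\ln(e/\delta)}\qquad(0<\delta\le1).\tag{2}$$

**Lemma 3.1.** *Suppose that $n\ge1$ entries of item $i$ are each at least $w>0$. Let $q(z)=\min\{F(z),1-F(z)\}$. Then for every $z\ge0$,*
$$F(z)-F(z+w)\le\frac{h(q(z))+h(q(z+w))}{\sqrt n}.$$
*This also holds if the entries other than these $n$ are never dropped.*

The lemma is a tail-sensitive form of the Littlewood–Offord inequality [Erd45]. Closely related local tail bounds appear in [DL08, KK19], and our proof uses the argument behind the level-one inequality [Tal96].

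**Corollary 3.2.** *Under the assumptions of Lemma 3.1:*

*(a) For all $x\ge0$, we have $\psi(x)\le2\lceil x/w\rceil\,h(p)/\sqrt n$.*

*(b) If $x\le2w$ and $n\ge128\lambda$, then $\psi(x)\le23\,p(1-p)\sqrt{\lambda/n}+1/(dT)$.*

The factor $p$ cancels the importance weight. The factor $1-p$ makes an item that is almost always selected nearly free, which leads to the stochastic bound.

### 3.3 Summing over a Bucket

The $k$th entry of a bucket will be charged a random multiple of $1/\sqrt k$. We add these charges with the following inequality.

**Fact 3.3.** *For all $z_1,\dots,z_N\ge0$,*
$$\sum_{k=1}^N\frac{z_k}{\sqrt k}\le4\Big(\sum_{k=1}^N(z_k+z_k^3)\Big)^{1/2}.$$

## 4 Main Result

Let $p_{t,i}$ be the probability that Draw selects item $i$, given the lists at the start of round $t$. Define
$$V_i=\mathbf E\sum_{t=1}^Tp_{t,i}(1-p_{t,i})\,\ell_{t,i}.$$

**Theorem 4.1.** *For every action set, adversary and horizon, Algorithm 1 satisfies both*
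$$R_T\le C\,m\sqrt{dT}\,\ln(ed/m)\tag{3}$$
*and*
$$R_T\le C\lambda\sum_{i=1}^d\sqrt{mV_i}+Cmd\lambda^2.\tag{4}$$

> **Algorithm 1: Follow the Dropout Leader**
>
> Start with empty lists. In round $t$:
> 1. Play $a_t\leftarrow$ Draw.
> 2. Choose an item $J_t$, giving each item of $a_t$ probability $1/m$. With the remaining probability, end the round.
> 3. Call Draw until its output contains $J_t$. Let $G_t$ be the number of calls.
> 4. Append $x_t=m\,G_t\,\ell_{t,J_t}$ to the list of $J_t$.

**Algorithm.** With $K$ arms, $J_t$ is simply the arm played. A round uses at most $1+d/m$ oracle calls in expectation, and each call needs $O(t+d)$ further operations. Multiplying all losses by a positive constant does not change the actions. Hence the bounds hold, after rescaling, for losses in an unknown range $[0,b]$.

To state the stochastic guarantee, we use the self-bounding condition of [ZS21]. Suppose there are an action $a^\circ$, gaps with $\Delta(a^\circ)=0$ and $\Delta(a)>0$ otherwise, and a number $\Gamma\ge0$ such that
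$$R_T\ge\mathbf E\sum_t\Delta(a_t)-\Gamma.\tag{5}$$
Independent, identically distributed loss vectors with a unique best action satisfy (5) with $\Gamma=0$. Positive $\Gamma$ allows for corruptions. Put $\Delta_i=\min\{\Delta(a):a_i\ne a_i^\circ\}$, with $\min\emptyset=\infty$, and $H=\sum_i1/\Delta_i$.

**Corollary 4.2.** *Algorithm 1 always satisfies*
$$R_T\le C\big(\lambda\sqrt{mdL^*}+md\lambda^2\big).$$
*Under (5), it also satisfies*
$$R_T\le C\big(m^2H\lambda^2+m\lambda\sqrt{H\Gamma}+md\lambda^2\big).$$
*In particular, on a stochastic $K$-armed instance with a unique best arm $i^*$, the regret is $O(\sum_{i\ne i^*}\log^2(KT)/\Delta_i)$.*

**Proof Overview.** The argument has four parts, with details in Appendix B.

**Part 1/4: The proxy controls the regret.** Let $\psi_{t,i}$ be the proxy of item $i$ at the start of round $t$. The *cost* of the round is $c_t=x_t\,\psi_{t,J_t}(x_t)$. If no item is chosen, set $x_t=c_t=0$.

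**Lemma 4.3.** $R_T\le\mathbf E\sum_tc_t$.

**Part 2/4: The worst-case cost.** We bucket entries by item, loss and weight $G_t$. Weights much larger than $d/m$ are rare, so their contributions decay geometrically. This proves (3), with no logarithm of $T$.

**Part 3/4: The data-dependent cost.** We bucket entries by item and size. We pay in full for the first $O(\lambda)$ entries of each bucket and apply Corollary 3.2(b) to the rest. This proves (4).

**Part 4/4: The cost is bounded by the regret itself.** We bound the $V_i$ through the learner's loss or through (5), and solve for $R_T$.

**Random-walk perturbations.** For $K$ arms, place $\lceil T/K\rceil$ *seeds*, each of value $K$, in every list before the first round. If only the seeds can be dropped, the algorithm is ordinary FTPL. Up to a common shift, its noise is the endpoint of a simple random walk, as in [DLN13], but redrawn at every call.

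**Theorem 4.4.** *Let $T\ge K\ge2$.*

*(a) If only the seeds can be dropped, then $R_T\le C\sqrt{KT\ln T}$.*

*(b) If all entries can be dropped, then $R_T\le C\sqrt{KT\ln K}$.*

The proof is in Appendix C. We do not know whether the bound in (b) holds without seeds.

## 5 Hardness Results

Both results in this section use two arms with constant losses $\ell_t=(1/2,1)$.

**High level idea:** The estimated loss of the good arm grows linearly. To stay behind it while rarely being played, the bad arm needs very large importance weights. It must therefore be played with probabilities that are tiny but positive. A fixed finitely supported noise cannot produce such probabilities. Dropout can, but near time $t$ it needs about $\log t$ recent entries to do so, and these must be renewed at every time scale.

**Theorem 5.1.** *Consider the algorithm that plays $\arg\min_i(\hat L_{t,i}+Z_{t,i}/\eta_t)$, breaking ties in a fixed order. Here $\hat L_{t,i}$ sums the earlier observed losses of arm $i$, weighted by inverse probabilities or by geometric resampling. The rates $\eta_t>0$ may depend on the past. Suppose the $Z_{t,i}$ are independent draws from a finitely supported law whose atoms all have mass at least $\beta$. Then $R_T\ge\beta^2T/200$ for all $T\ge2$.*

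**Theorem 5.2.** *On the same instance, Algorithm 1 has $R_T\ge\lfloor\log_{64}T\rfloor^2/8$.*

The proofs are in Appendix D.

## A Analysis of the Proxy

### A.1 Proof of Lemma 3.1

Let $A_z$ be the event $i\in a(S+ze_i)$. These events decrease with $z$.

Fix one of the $n$ designated entries, say the $k$th, and pair the coin outcomes that differ only in its coin. Keeping the entry raises $S_i$ by at least $w$. So if the outcome that keeps it lies in $A_z$, then the outcome that drops it lies in $A_{z+w}$. Hence
$$\mathbf{Pr}[A_z,\ k\text{ kept}]\le\mathbf{Pr}[A_{z+w},\ k\text{ dropped}].$$
Among the designated entries, let $D$ be the number dropped minus the number kept. Summing over $k$ gives $\mathbf E[(n-D)\mathbf 1_{A_z}]\le\mathbf E[(n+D)\mathbf 1_{A_{z+w}}]$, that is,
$$n\big(F(z)-F(z+w)\big)\le\mathbf E[D\mathbf 1_{A_z}]+\mathbf E[D\mathbf 1_{A_{z+w}}].\tag{6}$$

Now $D$ is a sum of $n$ independent signs. For any event $A$ of probability $u>0$ and any $s>0$, Jensen's inequality gives
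$$e^{s\mathbf E[D\mid A]}\le\mathbf E[e^{sD}]/u\le e^{ns^2/2}/u.$$
Optimizing $s$ yields $\mathbf E[D\mathbf 1_A]\le\sqrt n\,h(u)$. Since $\mathbf E[D\mathbf 1_A]=\mathbf E[-D\mathbf 1_{A^c}]$, the same argument also gives the bound $\sqrt n\,h(1-u)$. Substituting into (6) proves the lemma. The coins of the other entries played no role beyond being independent of the designated ones. ∎

### A.2 Proof of Corollary 3.2

For (a), sum Lemma 3.1 over $z=0,w,\dots,(\lceil x/w\rceil-1)w$ and use $q(z)\le p$.

For (b), put $y=\psi(2w)\ge\psi(x)$, $\delta=1/(dT)$ and $\kappa=4\sqrt{2\lambda/n}\le1/2$. For $z\in[0,2w]$ we have $q(z)\le\min\{p,1-p\}+y$. Apply Lemma 3.1 at $z=0$ and $z=w$, followed by (2):
$$y\le\kappa\big(\min\{p,1-p\}+y+\delta\big).$$
Therefore $y\le2\kappa(\min\{p,1-p\}+\delta)\le4\kappa\,p(1-p)+\delta$. The claim follows because $16\sqrt2<23$. ∎

### A.3 Proof of Fact 3.3

Let $\theta=\sum_k(z_k+z_k^3)$, which we may assume is positive. For $k>\theta$, we have $z_k/\sqrt k\le z_k/\sqrt\theta$. For $k\le\theta$, Young's inequality with exponents $3$ and $3/2$ gives
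$$\frac{z_k}{\sqrt k}\le\frac{z_k^3}{3\sqrt\theta}+\frac23\,\theta^{1/4}k^{-3/4}.$$
Since $\sum_{k\le\theta}k^{-3/4}\le4\theta^{1/4}$, the total is at most $(1+8/3)\sqrt\theta$. ∎

## B Proof of Main Theorem

Given $\ell_t$ and the past, $J_t=i$ has probability $p_{t,i}/m$. On that event, $G_t$ is geometric with mean $1/p_{t,i}$. Thus
$$\mathbf E_t[x_t\mathbf 1\{J_t=i\}]=\ell_{t,i}\,\mathbf 1\{p_{t,i}>0\}.\tag{7}$$
Items with $p_{t,i}=0$ contribute nothing and are omitted from sums over items. When discussing one round, we abbreviate $\ell=\ell_{t,J_t}$, $p=p_{t,J_t}$ and $G=G_t$.

### Part 1/4: The proxy controls the regret.

We prove Lemma 4.3 using the expected perturbed optimum as a potential, as in [ALST14]. Let $v(S)=\min_a\langle a,S\rangle$. Put $\Phi_t=2\,\mathbf E_S\,v(S)$, where the expectation is over the coins of Draw for the lists at the start of round $t$. Then $\Phi_1=0$.

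The new entry survives with probability $1/2$, so
$$\Phi_{t+1}-\Phi_t=\mathbf E_S\big[v(S+x_te_{J_t})-v(S)\big].$$
The difference in brackets is nonnegative, and it is at least $x_t$ whenever $J_t\in a(S+x_te_{J_t})$. Consequently,
$$\Phi_{t+1}-\Phi_t\ge x_t\,p-c_t.\tag{8}$$
By (7), $\mathbf E_t[x_tp]=\sum_ip_{t,i}\ell_{t,i}$, which is the learner's expected loss in the round.

Finally, $\Phi_{T+1}\le2\,\mathbf E_S\langle a^*,S\rangle$, and the right side is the sum of all entries of the items in $a^*$. By (7), its expectation is at most $L^*$. Summing (8) proves the lemma.

### Part 2/4: The worst-case cost.

Rounds with $x_t=0$ cost nothing. For integers $r,j\ge0$, put any other round in bucket $(i,r,j)$ if
$$J_t=i,\qquad 2^{-r-1}<\ell\le2^{-r},\qquad 2^j\le G<2^{j+1}.$$
Suppose round $t$ is the $k$th of its bucket. The $k-1$ earlier entries of the bucket are each at least $x_t/4$. Corollary 3.2(a) therefore gives
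$$\psi_{t,i}(x_t)\le12\,h(p)/\sqrt k.$$
This also holds for $k=1$, because $\psi\le p\le h(p)$.

Put $z_t=1+pG$. Inequality (2) with $\delta=1/G$ gives $G\,h(p)\le2\sqrt{j+1}\,z_t$. Hence
$$c_t\le24\,m\,2^{-r}\sqrt{j+1}\;\frac{z_t}{\sqrt k}.$$
Define $u_j=\mathbf E\sum_tz_t^3\,\mathbf 1\{2^j\le G_t<2^{j+1}\}$, summing over rounds in which an item is chosen. Apply Fact 3.3 in each bucket, noting that $z_t\le z_t^3$. Then sum over $r$, use Cauchy–Schwarz over $i$, and apply Jensen's inequality. This gives
$$\mathbf E\sum_tc_t\le Cm\sqrt d\sum_{j\ge0}\sqrt{(j+1)u_j},\tag{9}$$
where the $j$th term accounts for the rounds with $2^j\le G_t<2^{j+1}$.

By (1), $\mathbf E(1+pG)^3\le16$ and $\mathbf E[pG(1+pG)^3]\le49$. Using $p\,\mathbf 1\{G\ge2^j\}\le2^{-j}pG$ for the second estimate below, we obtain
$$\sum_ju_j\le16T,\qquad u_j\le49\,\frac dm\,T\,2^{-j}.$$
Let $j_0=\lceil\log_2(d/m)\rceil$. Cauchy–Schwarz and the first estimate give
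$$\sum_{j\le j_0}\sqrt{(j+1)u_j}\le4(j_0+1)\sqrt T.$$
The second estimate gives
$$\sum_{j>j_0}\sqrt{(j+1)u_j}\le C\sqrt{(j_0+1)T}.\tag{10}$$
Together with (9) and Lemma 4.3, these prove (3).

### Part 3/4: The data-dependent cost.

We first remove entries of extreme size. A round with $\ell G\le1/T$ costs at most $x_t\le m/T$. A round with $\ell G>dT$ has $G>dT$ and costs at most $mpG$. By (1),
$$\mathbf E_t[c_t\mathbf 1\{\ell G>dT\}]\le\sum_i\frac{p_{t,i}^2\,\mathbf E_t[G^2\mid J_t=i]}{dT}\le\frac2T.$$
These two kinds of rounds contribute at most $m+2$ in total.

Put each remaining round in bucket $(i,j)$ if $J_t=i$ and $2^j/T<\ell G\le2^{j+1}/T$. Each item has at most $\lceil\log_2(dT^2)\rceil\le3\lambda$ buckets, and entries in one bucket are within a factor of two. Call the $k$th round of a bucket *early* if $k-1<128\lambda$, and *late* otherwise.

**Early rounds.** Each item has at most $387\lambda^2$ early rounds. Each of them costs at most
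$$m\ell pG\le m+m\,\ell p(G-1).$$
By (1),
$$\mathbf E\sum_{t:J_t=i}\big(\ell p(G-1)\big)^2\le2V_i/m.$$
By Cauchy–Schwarz, the early rounds of item $i$ cost at most $Cm\lambda^2+C\lambda\sqrt{mV_i}$ in expectation.

**Late rounds.** Put $y_t=\ell(1-p)pG$. Corollary 3.2(b), with $w=x_t/2$ and $n=k-1$, gives
$$c_t\le33\,m\sqrt\lambda\,\frac{y_t}{\sqrt k}+\frac{x_t}{dT}.$$
By (7), the last terms have total expectation at most $1$. By (1),
$$\mathbf E\sum_{t:J_t=i}(y_t+y_t^3)\le7V_i/m.$$
Apply Fact 3.3 in each bucket, Cauchy–Schwarz over the buckets of item $i$, and Jensen's inequality. The first terms then contribute at most
$$33\,m\sqrt\lambda\cdot4\sqrt{3\lambda\cdot7V_i/m}\le C\lambda\sqrt{mV_i}$$
for item $i$. Summing over items proves (4), which completes the proof of Theorem 4.1. ∎

### Part 4/4: The cost is bounded by the regret itself.

We prove Corollary 4.2, following the self-bounding method of [WL18, ZS21]. We may assume $R_T\ge0$.

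The sum $\sum_iV_i$ is at most the learner's expected loss, $L^*+R_T$. So (4) gives
$$R_T\le C\lambda\sqrt{md(L^*+R_T)}+Cmd\lambda^2.$$
Solving for $R_T$ proves the first claim.

For the second, note that $p_{t,i}(1-p_{t,i})$ is at most the conditional probability that $a_{t,i}\ne a_i^\circ$. In particular, items with $\Delta_i=\infty$ have $V_i=0$ and can be omitted. An action $a$ differs from $a^\circ$ in at most $2m$ items, each of which has $\Delta_i\le\Delta(a)$. Thus (5) implies $\sum_i\Delta_iV_i\le2m(R_T+\Gamma)$. By Cauchy–Schwarz and (4),
$$R_T\le Cm\lambda\sqrt{H(R_T+\Gamma)}+Cmd\lambda^2,$$
and we again solve for $R_T$. The last claim follows because a stochastic $K$-armed instance has $K\le H\le2\sum_{i\ne i^*}1/\Delta_i$. ∎

## C Proof of Theorem 4.4

Let $n=\lceil T/K\rceil$. Use the potential $\Phi_t=\gamma\,\mathbf E_S\min_iS_i$, with $\gamma=1$ in case (a) and $\gamma=2$ in case (b). Inequality (8) holds in both cases.

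The expected maximum of $K$ sums of $n$ independent signs is at most $\sqrt{2n\ln K}$. Hence
$$\Phi_1\ge\frac{\gamma K}2\big(n-\sqrt{2n\ln K}\big),\qquad \mathbf E\,\Phi_{T+1}\le\frac{\gamma Kn}2+L^*.$$
Since $n\le2T/K$, it follows that
$$R_T\le2\sqrt{KT\ln K}+\mathbf E\sum_tc_t.$$
Applying Corollary 3.2(a) to the seeds gives
$$\psi_{t,i}(x)\le2\,(x/K+1)\,h(p_{t,i})/\sqrt n.\tag{11}$$

**Case (a).** An arm with $p_{t,i}<1/(KT)$ contributes at most $p_{t,i}$ to $\mathbf E_tc_t$. Any other arm has $h(p_{t,i})\le p_{t,i}\sqrt{2\lambda}$. By (1) and (11), it contributes at most $(4/K+2p_{t,i})\sqrt{2\lambda/n}$. The total cost is therefore at most $1+6\sqrt{2\lambda KT}$, and $\lambda\le C\ln T$.

**Case (b).** Let $j_0=\lceil\log_2K\rceil$. The argument of Part 2/4 is unaffected by the seeds. By (9) and (10), rounds with $G_t\ge2^{j_0+1}$ cost at most $C\sqrt{KT\ln K}$ in expectation.

All other rounds have $x_t\le4K$. By (7), (11), and (2) with $\delta=1/K$, their expected cost per round is at most
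$$\frac{10}{\sqrt n}\sum_ih(p_{t,i})\le20\sqrt{\frac{2\ln(eK)}n}.$$
Summing over $t$ completes the proof. ∎

## D Hardness Results

Let $N$ be the number of plays of arm 2, so that $R_T=\mathbf EN/2$. Every play of arm 1 adds at least $1/2$ to its estimated loss.

### D.1 Proof of Theorem 5.1

Each $p_{t,2}$ is either zero or at least $\beta^2$. For both estimators, this gives
$$\mathbf E\,\hat L_{T+1,2}=\mathbf E\sum_t\mathbf 1\{p_{t,2}>0\}\le\mathbf EN/\beta^2.$$
Suppose that $\mathbf EN\le\beta^2T/100$. By Markov's inequality, with probability at least $0.88$ we have both $\hat L_{T+1,2}<T/8$ and $N\le T/4$.

On this event, every round with $t-1\ge T/2$ has $\hat L_{t,1}\ge T/8>\hat L_{t,2}$. In such a round,
$$p_{t,2}\ge\mathbf{Pr}[Z_{t,2}\le Z_{t,1}]\ge1/2.$$
There are $\lfloor T/2\rfloor\ge T/3$ such rounds. Hence $\mathbf EN\ge0.88\,T/6$, a contradiction. ∎

### D.2 Proof of Theorem 5.2

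Fix an integer $k\ge1$ with $\tau=64^k\le T$. Let $N_k$ count the plays of arm 2 in rounds $(\tau/64,\tau]$. We claim that $\mathbf EN_k>k/2$.

Suppose not. Then $N_k\le k$ with probability at least $1/2$. By (7) and Markov's inequality, the entries of arm 2 from the first $\tau/64$ rounds sum to less than $\tau/16$ with probability at least $3/4$. So both events hold with probability at least $1/4$.

Assume that both hold, and consider a round $t\in(\tau/2,\tau]$. Arm 1 has been played at least $\tau/2-\tau/64-k\ge\tau/4$ times, so its entries sum to at least $\tau/8$. By symmetry of the coins, $S_1\ge\tau/16$ with probability at least $1/2$.

Independently, with probability at least $2^{-k}$, all entries of arm 2 made after round $\tau/64$ are dropped. In that case $S_2<\tau/16$. Therefore $p_{t,2}\ge2^{-k-1}$, and
$$\mathbf EN_k\ge\frac14\cdot\frac\tau2\cdot2^{-k-1}=\frac{32^k}{16}>\frac k2,$$
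a contradiction.

The windows for different $k$ are disjoint. Summing over $1\le k\le\lfloor\log_{64}T\rfloor$ gives $\mathbf EN\ge\lfloor\log_{64}T\rfloor^2/4$, as required. ∎
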